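# Covering a Set of Sequences by Regular Patterns: the Approximation Threshold Is the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of covering $n$ sequences by a union of patterns with minimum description length (MDL). Brāzma, Ukkonen and Vilo approximated the optimum within a logarithmic factor when the candidate patterns are listed in advance or have a bounded number of variables. We determine what is possible without these restrictions, both for regular patterns and for PROSITE patterns. A polynomial-time algorithm achieves the factor $O(\sqrt n)$. None achieves $n^{1/2-\varepsilon}$, even for binary sequences, unless SAT has randomized algorithms with running time $2^{s^\delta}$ on formulas of size $s$ for every $\delta>0$. Under the same hypothesis, the number of deletions needed to make $n$ binary sequences equal cannot be approximated within $n^{1-\varepsilon}$, so aligning all the sequences with one of them is essentially optimal. In contrast, the compression obtainable with regular patterns can be approximated within a constant factor.

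**Keywords:** pattern discovery, MDL, regular patterns, PROSITE patterns, multiple alignment, hardness of approximation

**CR Classification:** F.2.2, I.2.6, J.3

## 1. Introduction

Suppose that we have a collection of related sequences, for instance proteins, and want to explain it by a few patterns. We are told neither how many families it contains nor how many of its members are noise. Natural languages for the explanation are the regular patterns [Ang80, Shi83] and the patterns of the PROSITE database [Bai92].

One approach is to bound the number of patterns beforehand [ASO94]. Kilpeläinen, Mannila and Ukkonen [KMU95] avoided such a bound by using the MDL principle, for patterns whose variables stand for single letters. Brāzma, Ukkonen and Vilo [BUV95] extended this approach to substitutions of arbitrary length. They showed that the shortest description gives the most probable pattern set in a natural model, and that a greedy algorithm approximates its length within $O(\log n)$ for $n$ sequences.

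Their algorithm is polynomial for substring patterns and for patterns with a fixed number of variables. In general it needs a list of candidates, and its guarantee is relative to that list. This leaves open the discovery problem itself: how good a cover can be found from the sequences alone?

The known results on common subsequences do not answer this question. The lower bounds of [JL95, BCK20] concern the number of letters that a common subsequence retains. Description length depends on the number of letters that it omits, and a large gap in that number requires nearly identical sequences. Das and Saha [DS22] call it the *alignment distance*. They approximate it within a factor of 2, with a running time whose exponent is about $n/2$. When the alignment is prescribed, placing wildcards is related to the minimum union problem [CCC+20]. In our setting, finding the alignment is the source of the difficulty.

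In this paper we show that the best approximation factor for the description length has exponent exactly $1/2$. The upper bound combines facility location [JV01] with centre-star alignment [Gus93]. The main result is the matching lower bound. It applies even when the cover to be discovered is a single pattern, with a variable at each end and only one-letter wildcards inside. The same construction gives an essentially optimal lower bound for the alignment distance. We know of no earlier superconstant lower bound for that distance, or superlogarithmic one for the MDL cover.

The reduction passes through constraints that have to be satisfied from lists of values, as in [ABSS97, BK22, GRS24]. Pattern covering imposes two unusual requirements. The constraints must be affine, so that choosing a solution amounts to shifting a sequence. They must also resist lists much longer than the number of variables.

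We borrow several ideas to meet these requirements. We use a hash tree [Mer87, Kil92], with the variable-by-variable polynomial evaluation of [LFKN92] as its hash function. Linear hashing is also used against short lists in [LZ26]. Our entropy argument resembles the acyclic-subgraph bound for index coding [BBJK11], and the random sampling of tests is standard [Zuc96]. The only hardness result that we import is the theorem of Harsha, Khot, Lee and Thiruvenkatachari on linear equations [HKLT19].

Section 2 defines the description length. Section 3 gives the algorithms, and Section 4 proves the lower bounds. The conclusions discuss what remains open.

## 2. Description length of a cover

Let $\Sigma$ be a fixed alphabet containing 0 and 1. The input is a set $A$ of $n$ nonempty strings of total length $N$. Logarithms are binary.

A *regular pattern* is a nonempty string over $\Sigma\cup\{*\}$. Its letters are *constants* and its stars are *variables*. A string *matches* the pattern if it results from replacing each variable by a possibly empty string. A *cover* is a collection $\Omega=\{(\pi_1,B_1),\dots,(\pi_k,B_k)\}$, where the nonempty groups $B_j$ partition $A$ and every string of $B_j$ matches $\pi_j$.

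The code of [BUV95] first sends the patterns. For each string it then sends the substituted words, each followed by a delimiter. We treat the code lengths of the symbols and delimiters as fixed positive rational numbers. Let $M(\Omega)$ be the length of the message and $M_{opt}$ its minimum over all covers.

Let $c(\pi)$ and $s(\pi)$ be the numbers of constants and variables in $\pi$. For a string $\alpha$ matching $\pi$, put $d(\alpha,\pi)=|\alpha|-c(\pi)+s(\pi)$, and define

$$M_0(\Omega)=\sum_{j=1}^k\Big(|\pi_j|+\sum_{\alpha\in B_j}d(\alpha,\pi_j)\Big).$$

This counts the pattern symbols, the substituted letters and the delimiters of the substitutions. Hence

$$M(\Omega)=\Theta(M_0(\Omega)), \tag{1}$$

with constants depending only on the code. Note that the constants of $\pi$ form a subsequence of $\alpha$ that omits at most $d(\alpha,\pi)$ letters. In particular,

$$|\alpha|\le|\pi|+d(\alpha,\pi). \tag{2}$$

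### 2.1 PROSITE patterns

A *P-pattern* [BUV95] has the form $*\phi*$. The symbols of $\phi$ are letters, classes of at least two letters, and wildcards $x(t,v)$. A wildcard matches any word whose length is between $t$ and $v$. Here $0\le t\le v\le g$ for a fixed $g\ge1$, and we leave out the useless symbol $x(0,0)$.

For each class, the code sends the letter chosen. For each wildcard, it sends the substituted word and $\log(v-t+1)$ bits for its length. We call every nonconstant symbol a variable. In each string, a variable then costs $\Theta(1+l)$ bits, where $l$ is the length of its substitution. So (1) and (2) hold for P-patterns as well.

## 3. MDL approximation algorithms

**Theorem 1** *For regular patterns, and also for P-patterns, there is an algorithm* `Star_cover` *that finds a cover $\Omega$ with $M(\Omega)=O(\sqrt n)\cdot M_{opt}$ in time $O(N^2+n^2\log n)$.*

One can also measure the number of bits saved in comparison with sending each string verbatim, followed by a delimiter. Let $\theta$ be the length of the delimiter. Let $\mathrm{bits}(\pi)$ be the length of the constants of $\pi$ in the code for substituted letters. A regular pattern $\pi$ saves

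$$u(\pi)=\mathrm{bits}(\pi)-\theta\,(s(\pi)-1)$$

bits on each string of its group. Sending the pattern costs $w(\pi)$ bits, which is a constant plus a sum over its symbols. The *compression* is

$$\sum_j\big(|B_j|\,u(\pi_j)-w(\pi_j)\big).$$

Here the groups are disjoint, and the strings outside them are sent verbatim. This is expression (12) of [BUV95], with the delimiters of the verbatim encoding also counted.

**Theorem 2** *The maximum compression by regular patterns, with any number of variables, can be approximated within a constant factor in polynomial time. The factor and the degree of the polynomial depend only on the code.*

We begin with Theorem 1. Let $\mathrm{dist}(\alpha,\beta)$ be the least number of insertions and deletions that turn $\beta$ into $\alpha$. For a nonempty set of centres $Z\subseteq A$, put

$$\mathrm{cost}(Z)=\sum_{\beta\in Z}|\beta|+\sum_{\alpha\in A}\min_{\beta\in Z}\mathrm{dist}(\alpha,\beta).$$

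Minimizing this is a metric facility location problem. All the distances can be computed in time $O(N^2)$. The algorithm of [JV01] then gives a 3-approximation in time $O(n^2\log n)$.

```
Star_cover(A)
    q ← ⌈√n⌉
    find centres Z whose cost is at most 3 times the minimum
    assign every string to a nearest centre
    for each centre β do
        divide its strings into at most q groups of size at most q
        for each group B do output (Pattern(β,B), B)
```

To form `Pattern`$(\beta,B)$, fix a shortest edit script from $\beta$ to each $\alpha\in B$. Replace by a variable every letter of $\beta$ that some script deletes. For every insertion of every script, put a new variable at the corresponding place. Finally, add a star at each end.

Every $\alpha\in B$ matches the resulting pattern $\pi$, with the end stars empty and at most one letter in each inner variable. For P-patterns we may therefore take the inner variables to be $x(0,1)$.

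Let $S=\sum_{\alpha\in B}\mathrm{dist}(\alpha,\beta)$. There are at most $S$ inner variables, so $|\pi|\le|\beta|+S+2$ and $d(\alpha,\pi)\le2S+2$. The group contributes at most $|\beta|+(2q+1)S+4|B|$ to $M_0$. Summing over the groups gives

$$M_0(\Omega)\le(2q+1)\,\mathrm{cost}(Z)+4n.$$

Now let $\Omega^*=\{(\pi_j,B_j)\}$ be any cover, and choose $\beta_j\in B_j$ minimizing $d(\beta_j,\pi_j)$. Every $\alpha\in B_j$ has $\mathrm{dist}(\alpha,\beta_j)\le2d(\alpha,\pi_j)$. Using this for $\alpha\ne\beta_j$ and (2) for $\beta_j$, we see that these centres cost at most $2M_0(\Omega^*)$. Also $n\le M_0(\Omega^*)$, since $d(\alpha,\pi)=0$ only if $\pi=\alpha$. Thus $M_0(\Omega)\le(12q+10)M_0(\Omega^*)$, and Theorem 1 follows from (1). ∎

For Theorem 2 we show that small groups suffice. Take an optimal solution. Whenever a pattern contains a factor $*\beta*$ with $\beta\in\Sigma^*$ and $\mathrm{bits}(\beta)\le\theta$, replace that factor by $*$. All matches survive, $u$ does not decrease, and $w$ decreases. Discard any pattern that becomes $*$.

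For a remaining pattern, $u(\pi)$ is at least the sum of $\mathrm{bits}(\beta)-\theta$ over the blocks $\beta$ between consecutive stars, plus the code length of the other constants. There is an $\eta>0$ such that $\mathrm{bits}(\beta)>\theta$ implies $\mathrm{bits}(\beta)-\theta\ge\eta|\beta|$, because only finitely many words have $\mathrm{bits}(\beta)<2\theta$. Moreover, $c(\pi)\ge1$ and $s(\pi)\le c(\pi)+1$. It follows that $w(\pi)\le k\,u(\pi)$ for an integer constant $k$.

Divide each group of at least $2k$ strings into groups with sizes in $[2k,4k)$, paying for the pattern separately in each. A new group of size $l$ gains $lu-w\ge lu/2$. Hence some solution with all groups smaller than $4k$ attains half of the optimum.

The best pattern for a given set of fewer than $4k$ strings corresponds to a heaviest path in an acyclic graph of polynomial size. The nodes are tuples of positions, one in each string. A constant advances all positions over the same letter, and a star advances them by any nonnegative, nonzero vector. The gain is additive along the path, up to a constant.

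Compute this gain for every such set. Then repeatedly select a set of largest positive gain among those disjoint from the earlier selections. Each selection excludes fewer than $4k$ further sets of the best packing, none of them with a larger gain. The result is within a factor $8k$ of the optimum. ∎

## 4. Hardness of MDL approximation

The lower bounds use the following standard assumption, which is much weaker than the exponential time hypothesis.

**Hypothesis H** *For some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of formulas of size $s$ in time $O(2^{s^\delta})$.*

**Theorem 3** *Assume H, and let $\varepsilon>0$. No randomized algorithm with polynomial, or even quasi-polynomial, running time approximates $M_{opt}$ within $O(n^{1/2-\varepsilon})$. This holds for regular patterns and for P-patterns, even on binary strings.*

The *alignment distance* of $n$ strings of equal length is that length minus the length of their longest common subsequence. It is easy to approximate within $n-1$: align every string optimally with the first, and keep the letters of the first that are matched in all the alignments.

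**Theorem 4** *Assume H, and let $\varepsilon>0$. No randomized quasi-polynomial-time algorithm approximates the alignment distance of $n$ binary strings within $O(n^{1-\varepsilon})$.*

Our starting point is the following known result.

**Proposition 1** ([HKLT19]) *There is a bounded-error randomized polynomial-time reduction from SAT to systems $Ex=b$ over $\mathbb F_2$ with $m$ equations, at most $m$ variables, and three variables in each equation, such that*

- *(yes case) if the formula is satisfiable, some assignment violates at most a fraction $(\log m)^{-3}$ of the equations;*
- *(no case) otherwise, every assignment violates at least a fraction $0.4$ of them.*

The result of [HKLT19] separates satisfiable fractions $1-(\log k)^{-c}$ and $1/2+(\log k)^{-c}$ for every fixed $c$, where $k$ is the number of variables. The form above follows by taking $c=4$ and sampling $m=k^2$ equations.

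Fix integers $D\ge2$ and $C\ge D+2$. We assume throughout that $m$ is large in terms of $C$ and $D$, and hidden constants may depend on them. Put

$$\mu=\lceil\log m\rceil,\qquad \nu=2C\mu,\qquad n=2^\nu,\qquad \ell=\lceil m^{1/D}\rceil,\qquad G=m^{D+1},\qquad U=\mathbb F_2^{\ell\mu}.$$

We first turn the equations into $n$ affine tests, and then turn each test into a string.

### 4.1 From equations to tests

Let $R$ be a set of *registers*. Each $r\in R$ has an $\mathbb F_2$-linear map $f_r:V\to U$, defined on a common vector space $V$. A *test* consists of a nonempty set $S\subseteq R$ and offsets $o_r\in U$ for $r\in S$. The *view* of $v\in V$ under this test is

$$\{(r,\;f_r(v)+o_r)\mid r\in S\}.$$

A *table* is a set $\Lambda\subseteq R\times U$, and we write $\Lambda(r)=\{y\mid(r,y)\in\Lambda\}$. A table *passes* a test if it contains at least one of its views.

**Lemma 1** *From the system of equations one can construct, in randomized polynomial time, at most $m^D$ registers and $n$ tests, with $V=\mathbb F_2^\kappa$ and $\kappa=\ell(\log m)^{O(1)}$. With probability $1-o(1)$, the tests have pairwise different sets $S$ and the following hold.*

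*(a) In the yes case, some table with at most $G$ entries passes all the tests.*

*(b) In the no case, for every $k$, every table passing $k$ of the tests has at least $k/m$ entries.*

*Proof.* We use a large space $V$ at first and reduce its dimension at the end. There are two kinds of registers. The error registers make a table large if it is based on assignments that violate many equations. The line registers prevent a table from fitting a new assignment to each test. Put

$$\omega=\nu(16C)^{D-1},\qquad \lambda=80\nu(\omega+2),\qquad Q=7(\lambda\omega+2\nu).$$

Thus $\lambda=O(\log^2m)$ and $Q=O(\log^3m)$.

**Lines.** Index the equations by $\mathbb Z_m$. Index the variables by $\{0,\dots,\ell-1\}^D$, adding unused variables if necessary. Let $\mathbb F$ be the field with $2^\mu$ elements. We identify $U$ with the space of polynomials over $\mathbb F$ of degree less than $\ell$.

A *line of level $k$*, for $1\le k\le D$, is a tuple $L=(a_1,\dots,a_{k-1};p_{k+1},\dots,p_D)$ with $a_i\in\mathbb F$ and $0\le p_i<\ell$. An assignment $x$ gives it the polynomial

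$$x[L](Y)=\sum_{p_1,\dots,p_k}x(p_1,\dots,p_D)\,a_1^{p_1}\cdots a_{k-1}^{p_{k-1}}\,Y^{p_k}.$$

The lines of level 1 partition the variables, and their polynomials have the values of these variables as coefficients. For $k<D$ and $a\in\mathbb F$, the *$a$-parent* of $L$ is the line $L^a=(a_1,\dots,a_{k-1},a;p_{k+2},\dots,p_D)$ of level $k+1$. By definition,

$$x[L](a)=\text{the coefficient of }Y^{p_{k+1}}\text{ in }x[L^a]. \tag{3}$$

**Registers.** A vector of $V$ is a tuple $v=(x_1,\dots,x_\lambda)$ of assignments. Choose $\sigma_1,\dots,\sigma_\lambda\in\mathbb Z_m$ independently and uniformly.

- For each $i\le\lambda$ and each line $L$, there is a *line register* $(i,L)$ with $f_{(i,L)}(v)=x_i[L]$.
- For each $\tau\in\mathbb Z_m$, there is an *error register* $\tau$ with $f_\tau(v)=\big((Ex_i)_{\tau+\sigma_i}\big)_{i\le\lambda}$.

Vectors of length $\lambda$ are padded with zeros to lie in $U$. The number of registers is at most $\lambda D(2m)^{D-1}+m\le m^D$.

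**Tests.** To draw a test, make the following choices independently and uniformly:

- $16C$ elements of $\mathbb F$, whose set $K$ we call the *key*;
- a vector $z\in\mathbb F_2^\lambda$;
- indices $\tau_1,\dots,\tau_Q\in\mathbb Z_m$.

The test contains each error register $\tau_t$, with offset $(z_ib_{\tau_t+\sigma_i})_{i\le\lambda}$. For every $i$ and $t$, it contains the registers $(i,L)$ for the lines $L$ of level 1 through the variables of equation $\tau_t+\sigma_i$. We then close this set under passing from $(i,L)$ to $(i,L^a)$ with $a\in K$. Line registers have offset zero.

A test has $O(\lambda Q)$ registers. If it contains the error register $\tau$, then the view of $v$ has there the value

$$e_\tau(v,z)=\big((Ex_i+z_ib)_{\tau+\sigma_i}\big)_{i\le\lambda}.$$

Draw $n$ tests independently. Two given tests have the same error registers with probability at most $(Q/m)^Q\le n^{-14}$. So all the sets $S$ are different with probability $1-o(1)$.

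**The yes case.** Let $x$ violate at most a fraction $(\log m)^{-3}\le1/\lambda$ of the equations. Let $I_\tau$ be the set of those $i$ for which $x$ violates equation $\tau+\sigma_i$. Then

$$\Pr[\,|I_\tau|\ge\mu\,]\le\binom\lambda\mu\lambda^{-\mu}\le\frac1{\mu!}=o(1/m).$$

Thus, with probability $1-o(1)$, every $I_\tau$ has fewer than $\mu$ elements.

Put $\Lambda(i,L)=\{0,x[L]\}$, and let $\Lambda(\tau)$ consist of all vectors supported on $I_\tau$. Each register has at most $m$ entries, so $|\Lambda|\le G$. Given a test, take $v=(z_1x,\dots,z_\lambda x)$. Its view lies in $\Lambda$, because $E(z_ix)+z_ib=z_i(Ex+b)$. This proves (a).

**The no case.** Fix the $\sigma_i$ and a table $\Lambda$ with at most $n$ entries. We show in three steps that

$$\Pr[\Lambda\text{ passes a random test}]\le3n^{-2}. \tag{4}$$

*Step 1: the key leaves few assignments.* Two distinct polynomials of $U$ agree at a random point with probability at most $(\ell-1)/2^\mu\le2^{-\mu/2}$. They therefore agree on the whole key with probability at most $n^{-4}$. Except with probability $n^{-2}$, any two distinct entries of the same line register differ somewhere on $K$. Fix a key with this property.

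Call a line a *$K$-line* if all its field elements belong to $K$. Fix $i$. For each $K$-line $L$ of level $D$, choose an entry $y_L\in\Lambda(i,L)$. There are at most $(16C)^{D-1}$ such lines, and hence at most $2^\omega$ ways to make the choices.

Extend a choice to the other $K$-lines, working downwards by level. For $L$ of level $k$, let $y_L$ be the entry of $\Lambda(i,L)$ whose value at every $a\in K$ equals the coefficient of $Y^{p_{k+1}}$ in $y_{L^a}$. There is at most one such entry. If there is none, put $y_L=0$.

Every line of level 1 is a $K$-line, so the coefficients at that level give an assignment. (Coefficients outside $\mathbb F_2$ are replaced by zero.) Let $X_i$ be the set of all assignments obtained in this way, and put $X=X_1\times\dots\times X_\lambda$. Then $|X_i|\le2^\omega$, and $X$ depends only on $\Lambda$ and $K$.

Suppose that $\Lambda$ contains the view of $v=(x_1,\dots,x_\lambda)$ under a test with this key. For each $i$, the test contains $(i,L)$ for every $K$-line $L$ of level $D$. We may therefore start from the choice $y_L=x_i[L]$. By (3) and downward induction, $y_L=x_i[L]$ for every register $(i,L)$ of the test. The resulting member of $X_i$ agrees with $x_i$ on the variables of all the equations $\tau_t+\sigma_i$. Consequently, passing the test implies that

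$$\text{some }v\in X\text{ has }e_{\tau_t}(v,z)\in\Lambda(\tau_t)\text{ for all }t\le Q. \tag{5}$$

*Step 2: one tuple must work for most error registers.* Call $z$ *good* if some $v\in X$ has $e_\tau(v,z)\in\Lambda(\tau)$ for at least $0.9m$ values of $\tau$. The indices $\tau_t$ are independent of $K$ and $z$. So if $z$ is not good, (5) has probability at most

$$2^{\lambda\omega}\cdot0.9^Q\le n^{-2},$$

where we used $0.9^7<1/2$.

*Step 3: few vectors are good.* Suppose that at least $2^{0.95\lambda}$ vectors $z$ are good. For each of them, fix a witness $v(z)=(x_1(z),\dots,x_\lambda(z))\in X$.

We build a complete binary tree of depth $4\nu$ whose nodes are sets of good vectors. The root contains all of them. Consider a node with at least $2^{0.9\lambda}$ vectors. By subadditivity of entropy, some coordinate $z_i$ of a uniformly random member has entropy at least $0.9$. Each value of $z_i$ is then taken by at least a quarter of the members.

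For each value of $z_i$, take the members with that value, and keep those among them that have the most frequent assignment $x_i(z)$. These two sets are the children of the node. Each retains at least a fraction $2^{-\omega-2}$ of its parent. Since $4\nu(\omega+2)=0.05\lambda$, the construction reaches depth $4\nu$.

For any $\tau$, the $i$-th coordinate of $e_\tau(v(z),z)$ is constant on each of the two children. If their assignments are $x$ and $x'$, the two constants differ by

$$\big(E(x+x')+b\big)_{\tau+\sigma_i}.$$

The assignment $x+x'$ violates at least $0.4m$ equations. So for at least $0.4m$ values of $\tau$, this coordinate tells the children apart.

Pick one vector in each leaf. Let $\xi=(\xi_1,\dots,\xi_{4\nu})$ be a uniformly random path from the root, and let $z$ be the vector at its leaf. Choose $\tau$ uniformly and independently of $\xi$, and put $W=e_\tau(v(z),z)$. By the preceding paragraph and the chain rule for mutual information,

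$$H(W\mid\tau)\ \ge\ \sum_{k=1}^{4\nu}I(\xi_k;W\mid\tau,\xi_1,\dots,\xi_{k-1})\ \ge\ 0.4\cdot4\nu=1.6\nu.$$

On the other hand, $W\in\Lambda(\tau)$ with probability at least $0.9$, and $|\Lambda(\tau)|\le2^\nu$. For each $\tau$, the variable $W$ takes at most $2^{4\nu}$ values altogether. Conditioning on whether $W\in\Lambda(\tau)$ gives

$$H(W\mid\tau)\le1+\nu+0.1\cdot4\nu=1+1.4\nu.$$

This is a contradiction for $\nu>5$. Thus $z$ is good with probability less than $2^{-0.05\lambda}\le n^{-2}$. The three steps together prove (4).

**All tables at once.** We have $|R\times U|\le2^m$, so there are at most $2^{mt}$ tables with $t$ entries. For $1\le t\le n$, (4) shows that a given one passes at least $mt$ of our $n$ tests with probability at most $(3/n)^{mt}$. Since $\sum_{t\ge1}(6/n)^{mt}=o(1)$, with probability $1-o(1)$ none of these tables does so. Statement (b) follows, as it is trivial for the empty table and for tables with more than $n$ entries.

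**Reducing the dimension.** Let $\kappa=\ell\mu\max|S|+2\nu$, the maximum being over the tests. Compose all the maps $f_r$ with one uniformly random linear map $\mathbb F_2^\kappa\to V$.

For a given test, the image of $(f_r)_{r\in S}$ has dimension at most $\kappa-2\nu$. The composition is a uniformly random linear map into this image, so it is onto except with probability at most $2^{-2\nu}$. With probability at least $1-1/n$, every test therefore keeps exactly the same views. ∎

### 4.2 From tests to strings

Each string will list the views of one test, one view in each row. Since the tests are affine, the rows can be ordered so that shifting the string adds a chosen vector to all the arguments at once.

**Lemma 2** *Let $q\in\{\sqrt n,n\}$, and suppose that the conclusions of Lemma 1 hold. In time $2^{\ell(\log m)^{O(1)}}$ one can construct a positive integer $\Delta$ and $n$ distinct binary strings of a common length between $q^2\Delta$ and $3Gq^2\Delta$, such that the following hold.*

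*(a) In the yes case, all the strings match one pattern $\pi=*\phi*$, with every variable of $\phi$ taking exactly one letter. Each string $\alpha$ satisfies $|\pi|\le|\alpha|$ and $d(\alpha,\pi)\le6G\Delta$.*

*(b) In the no case, every common subsequence of any $q$ of the strings omits at least $q\Delta/(100m)$ letters of each.*

*Proof.* Let $\Psi$ be the set of all linear maps $U\to\mathbb F_2^{\log q}$. A *cell* is an element of $R\times\Psi\times\mathbb F_2^{\log q}$. The *shadow* of a table $\Lambda$ is the set of cells

$$\mathrm{sh}(\Lambda)=\{(r,\psi,\psi(y))\mid(r,y)\in\Lambda,\ \psi\in\Psi\}.$$

Its size satisfies

$$\tfrac12|\Psi|\min(|\Lambda|,q)\ \le\ |\mathrm{sh}(\Lambda)|\ \le\ |\Psi|\,|\Lambda|. \tag{6}$$

For the lower bound, take $t=\min(|\Lambda|,q)$ entries. Under a random $\psi$, the expected number of pairs of them giving the same cell is at most $\binom t2/q\le t/2$. So they give at least $t/2$ cells on average.

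**The strings.** A *row* lists all the cells in a fixed order, using $2q+1$ consecutive *words* for each cell. Thus it has

$$P=(2q+1)\,q\,|R|\,|\Psi|$$

words, which we number from 0. A word consists of 110, then the $\lceil\log P\rceil$ bits of its number, and then a *mark bit*. Each number bit and the mark bit are followed by an extra 0. A cell is *marked* by setting the mark bit of its middle word to 1. All other mark bits are 0.

All words have the same length $\gamma=O(\ell\mu\nu)\le m$. In a concatenation of words, the factor 11 occurs only at the beginnings of words.

For an integer $u\ge0$, consider its last $\kappa$ digits in base $\kappa+1$. Let $\bar u\in\mathbb F_2^\kappa$ be these digits modulo 2. Call $u$ *active* if none of them equals $\kappa$. Put

$$T=(\kappa+1)^\kappa,\qquad \rho=q^2T,\qquad \Delta=\rho\,|\Psi|.$$

The string $\alpha_j$ consists of $\rho$ rows, numbered from 0. If $u$ is active, row $u$ *displays* the view of $\bar u$ under test $j$, meaning that its marked cells are the shadow of that view. The other rows have no marks. The fraction of active rows is $(\kappa/(\kappa+1))^\kappa>1/3$.

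The length of each string is $\gamma P\rho=\gamma(2q+1)q|R|\Delta$, which lies in the stated range. Its logarithm is $O(\kappa\log\kappa+\ell\mu\nu)$, which gives the time bound. The strings are distinct, because row 0 determines the set $S$ of the test.

**The yes case.** Let $\Lambda$ have at most $G$ entries and contain, for every $j$, the view of some $v_j$ under test $j$. Let $s_j<T$ be the integer whose digits in base $\kappa+1$ are the coordinates of $v_j$. Place row $u$ of $\alpha_j$ at position $t=u+s_j$.

If $u$ is active, this addition has no carries, so $\bar u=\bar t+v_j$. By linearity, the view displayed in the row is contained in the table

$$\Lambda_t=\{(r,\;y+f_r(\bar t))\mid(r,y)\in\Lambda\},$$

which does not depend on $j$. Thus at position $t$, every string has all its marks inside $\mathrm{sh}(\Lambda_t)$.

The positions $T\le t<\rho$ are occupied in every string. Let $\phi$ consist of one unmarked row for each of these positions, with the middle mark bit of each cell of $\mathrm{sh}(\Lambda_t)$ replaced by a variable. Every string matches $\pi=*\phi*$, and $|\pi|\le|\alpha_j|$.

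By (6), $\phi$ has at most $G\Delta$ variables. The two end stars together take $T$ rows, which is a fraction $1/q^2$ of the string and at most $3G\Delta$ letters. Hence $d(\alpha_j,\pi)\le5G\Delta+2\le6G\Delta$.

**The no case.** Renumber the chosen strings as $\alpha_1,\dots,\alpha_q$. Fix embeddings of a common subsequence into them, and let $h$ be the number of letters omitted from each string. The embeddings give an order-preserving map from the retained letters of $\alpha_1$ to those of each $\alpha_j$. Suppose that $h<q\Delta/(100m)$. Since $P\ge2q^2|\Psi|$, this gives $h/P\le\rho/200$.

Fix $j\le q$. We compare $\alpha_1$ with $\alpha_j$ at the level of words, rows and cells.

*Words.* Call a word of $\alpha_1$ *$j$-faithful* if all its letters are retained and their images in $\alpha_j$ are consecutive. Its image is then a word of $\alpha_j$ with the same number. Any other word either contains an omitted letter, or has an omitted letter of $\alpha_j$ within the span of its image. So at most $2h$ words are not $j$-faithful.

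*Rows.* Call a row of $\alpha_1$ *$j$-aligned* if more than half of its words are $j$-faithful and all of these are mapped into a single row of $\alpha_j$. That row is its *partner*.

At most $4h/P$ rows fail the first condition. If a row fails the second, two of its faithful words are farther apart in $\alpha_j$ than in $\alpha_1$ by at least the length of a row. At least $P$ letters of $\alpha_j$ between their images are then omitted. These intervals are disjoint for different rows, so at most $h/P$ rows fail in this way.

Different aligned rows have different partners, since each uses more than half of the words of its partner. The number of rows with an active partner in $\alpha_j$ is therefore at least

$$\rho/3-5h/P\ \ge\ \rho/4. \tag{7}$$

*Cells.* Call an occurrence of a cell in $\alpha_1$ *damaged* if it contains an omitted letter. Call it *$j$-lost* if, on at least one side of its middle word, none of the $q$ words is $j$-faithful. At most $h$ occurrences are damaged, and at most $2h/q$ are $j$-lost.

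Consider a cell of a $j$-aligned row that is neither damaged nor $j$-lost. It has a faithful word on each side of its middle word. These two words lie at the same distance in both strings, and all the letters between them in $\alpha_1$ are retained. The two segments are therefore equal. In particular, the cell is marked in $\alpha_1$ if and only if it is marked in the partner row.

*Counting.* For a row $u$ of $\alpha_1$, let $k_u\le q$ be the number of strings in which it has an active partner. The union of the views displayed in these partners is a table that passes $k_u$ tests. By Lemma 1(b) and (6), at least $|\Psi|k_u/(2m)$ cells are marked in at least one of these partners.

In row $u$ of $\alpha_1$, each of these cells is marked, damaged, or $j$-lost for some $j$. A row has at most $|R||\Psi|$ marked cells. By (7), $\sum_uk_u\ge q\rho/4$. Summing over the rows, we obtain

$$\frac{q\Delta}{8m}\ \le\ |R|\Delta+h+q\cdot\frac{2h}q\ =\ |R|\Delta+3h.$$

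But $q\ge m^C\ge m^{D+2}$, so $|R|\le q/(100m)$. The right-hand side is thus less than $q\Delta/(25m)$, a contradiction. ∎

### 4.3 Proofs of Theorems 3 and 4

For Theorem 3, apply Lemma 2 with $q=\sqrt n$. In the yes case, cover all the strings by the pattern $\pi$. Its inner variables can be stars or wildcards $x(1,1)$, so it is available in both classes. This cover has

$$M_0\le3Gn\Delta+n\cdot6G\Delta=9Gn\Delta.$$

In the no case, consider a group $B$ of any cover, in either class.

- If $|B|<q$, then by (2) the group costs at least the length of one string. This is at least $q^2\Delta\ge|B|q\Delta$.
- If $|B|\ge q$, then the constants of its pattern form a common subsequence of $q$ strings. All strings have the same length, so Lemma 2(b) shows that the group costs at least $|B|q\Delta/(100m)$.

Every cover therefore has $M_0\ge n^{3/2}\Delta/(100m)$. The two cases are separated by the factor

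$$\frac{\sqrt n}{900\,m^{D+2}}, \tag{8}$$

and by (1) the same holds for $M_{opt}$ up to a constant.

For Theorem 4, take $q=n$. The alignment distance is at most $6G\Delta$ in the yes case and at least $n\Delta/(100m)$ in the no case. The separating factor is

$$\frac n{600\,m^{D+2}}. \tag{9}$$

It remains to choose $C$ and $D$. Suppose that an algorithm excluded by either theorem exists and runs in time $2^{O((\log N)^a)}$, where $a\ge1$. By repetition, we may assume that its error probability is small. We may also assume that $\varepsilon<1$. Proposition 1 turns a formula of size $s$ into $m\le s^e$ equations, where $e$ is an absolute constant.

Given $\delta>0$, choose $D\ge2$ with $D>ae/\delta$, and then choose $C\ge(D+2)/\varepsilon$. Since $m\le n^{1/(2C)}$, we have $m^{D+2}\le n^{\varepsilon/2}$. For large $m$, the factor (8) or (9) thus exceeds the approximation factor, and the algorithm distinguishes the two cases. Systems of bounded size are solved directly.

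The constructed instance has $\log N\le m^{1/D}(\log m)^{O(1)}$. The whole procedure therefore decides SAT with bounded error in time $O(2^{s^\delta})$. As $\delta$ was arbitrary, this contradicts H. ∎

## 5. Conclusions

Under Hypothesis H, the description length of the best cover by regular or PROSITE patterns can be approximated within $O(\sqrt n)$, and the exponent cannot be lowered. The greedy algorithm of [BUV95] loses only a logarithmic factor on a given list of candidates. It follows that every polynomial-time method of generating candidates must, on some inputs, lose a factor of almost $\sqrt n$ by itself. Taking $C$ large in (8) also excludes every approximation factor that is polylogarithmic in the total input length.

For regular patterns, description length and compression lead to essentially the same exact optimization problem. Theorems 2 and 3 show that their approximability is very different.

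Our lower bounds concern the worst case, and the hard strings are superpolynomially long in comparison with their number. We do not know whether the same thresholds hold for strings of polynomial length, or whether they follow from $\mathrm P\ne\mathrm{NP}$ alone.
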